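# The Sample Complexity of Message Passing in Two-Sample Testing for Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations of graphs are often compared through the features of a message-passing neural network. In the graphon limit, these features miss a planted partition that preserves expected degrees. On finite graphs they can detect it, and we determine how many graphs this takes. For graphs on $n$ vertices with a fixed signal-to-noise ratio $t$, the best network with $L\ge2$ layers needs
$$n^{o(1)}\max\{1,\ n/\max(1,t)^{2L}\}$$
graphs per group, provided its depth, width and precision are $n^{o(1)}$. For $t\le1$ message passing therefore needs about $n$ graphs at every such depth, whereas signed triangles need a constant number. For $t>1$ each layer saves a factor $t^2$, and testing with one graph per group has a sharp threshold at depth $\log n/(2\log t)$. The lower bound is unconditional. It allows arbitrary update functions, vertex identifiers, random features and global readouts. The proof shows that short communication protocols cannot tell whether different pieces of a graph share their latent labels.

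## 1 Introduction

A common way to evaluate a graph generative model is to embed generated and held-out graphs with a message-passing network and to compare the embeddings (Thompson et al., 2022). The value of such a comparison depends on how many graphs it needs before it notices an error.

Dan (2026) studied an Erdős–Rényi null against a two-block alternative with the same expected degrees. At signal-to-noise ratio $t<1$, order $t^{-3}$ unaligned graphs are necessary and sufficient, and signed triangles attain this rate. A fixed family of signed tree counts has no asymptotic power with a fixed number of graphs. Message passing is equally blind on graphons, where it is governed by tree densities (Böker et al., 2023). That paper leaves its behaviour at finite $n$ open.

The graphon limit does not settle the matter. Colour refinement identifies almost every finite graph (Babai et al., 1980), random features make networks universal (Abboud et al., 2021), and a deep network can amplify fluctuations that vanish in the limit. We find the sample complexity of the whole class, up to factors $n^{o(1)}$.

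- **Lower bound (Theorem 1(i)).** Every network of depth $L$ and subpolynomial size per vertex needs $n^{1-o(1)}/\max(1,t)^{2L}$ graphs. No smoothness or symmetry is assumed.
- **Matching tests (Theorem 1(ii)).** A linear network with one random feature per vertex attains this bound. Nonlinearities, attention and training on independent data cannot improve the exponent.
- **Alignment is invisible to short protocols (Theorem 2 and Proposition 1).** Players who hold different pieces of a graph and publish few bits per vertex cannot tell whether the pieces share their labels. Repeated splitting then turns the alternative into the null.

The tests in Theorem 1(ii) are instances of randomized trace estimation (Hutchinson, 1989; Avron, 2010). The main contribution is the lower bound. Hardness of estimating the labels would not imply it: for $t<1$ no method estimates them, yet triangles have a constant advantage on a single graph.

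## 2 Setup

**The testing problem.** Fix $p\in(0,1)$ and $t>0$. Put $q=p(1-p)$, $\delta=\sqrt{tq/n}$ and $t_+=\max(1,t)$. The null law $P_0$ is $G(n,p)$. Under $P_\delta$, a uniform vector $\sigma\in\{\pm1\}^n$ is drawn, and the edges are conditionally independent with
$$\mathbb P(A_{ij}=1\mid\sigma)=p+\delta\sigma_i\sigma_j. \tag{1}$$
We observe two independent groups of $m$ independent graphs. Under $H_0$ both groups come from $P_0$. Under $H_1$ the first comes from $P_\delta$, with fresh labels for every graph.

**Message-passing networks.** A network with $L$ layers and $b$ bits has a random seed that is independent of the data. In layer $\ell$, each vertex $i$ of each graph computes an aggregate
$$z_i^\ell=\bigoplus_{j:\,A_{ij}=1}\mathrm{msg}^\ell(i,j)$$
in a commutative monoid with at most $2^b$ elements. The message may be any function of $i$, $j$, the index of the graph, the seed, and all aggregates of earlier layers in all $2m$ graphs. A *message-passing test* is any function of the seed and the aggregates. Throughout, $L$ and $b$ may depend on $n$ and are at most $n^{o(1)}$.

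**What the definition covers.** In fixed-point arithmetic, $b$ is the width times the number of bits in an accumulator. Sum, mean, maximum and attention aggregation fit the definition, with numerators and denominators aggregated separately. So do virtual nodes and normalization across vertices or across graphs. Random features and weights trained on independent data are part of the seed. Degree sequences and homomorphism counts of fixed trees are computed exactly with $b=O(\log n)$. Some limit on $b$ is necessary, because one layer with $b=n$ reads the whole graph.

## 3 Sample complexity of message passing

**Theorem 1 (Lower and upper bounds).** *Fix $\varepsilon\in(0,1)$.*

*(i) For all large $n$, every $m$ and every message-passing test $\psi$ with $L$ layers and $b$ bits,*
$$|\mathbb E_{H_1}\psi-\mathbb E_{H_0}\psi|^2\le \frac{m\,t_+^{2L}}{n^{1-\varepsilon}}.$$

*(ii) There is $C=C(p,t)$ with the following property. If $L\ge2$ and $b\ge C\log n$, then a linear network with sum aggregation and one random feature per vertex gives a test whose two errors tend to zero with $m=\lceil n^{1+\varepsilon}t_+^{-2L}\rceil$.*

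**Corollary 1.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $L\ge 2$ and $b\ge C\log n$. The smallest $m$ for which some message-passing test has errors $(\alpha,\beta)$ is*
$$m^*_{\mathrm{mp}}=n^{o(1)}\max\{1,\ n/t_+^{2L}\}.$$
*For $t>1$, put $L^*=\log n/(2\log t)$. If $L\le(1-\varepsilon)L^*$ and $m=n^{o(1)}$, the power of every such test exceeds its size by $o(1)$ at most. If $L\ge(1+\varepsilon)L^*$, one graph per group suffices.*

**Proof idea.** The upper bound applies a Chebyshev polynomial of the centred adjacency matrix to a random vector. For $t>1$ the outlying eigenvalue adds about $t^L$ to the squared norm, against fluctuations of size $\sqrt n$. The lower bound passes from $P_\delta$ to $P_0$ through the intermediate models of the next section.

## 4 Alignment is invisible to short protocols

A *block* is a set of vertex pairs in one graph of the first group. Given a partition $\mathcal B$ of all pairs into blocks, let $Q_{\mathcal B}$ be the law in which every block draws its own labels and then follows (1). The partition $\mathcal B_0$ into whole graphs gives $P_\delta^{\otimes m}$. The partition into single pairs gives $P_0^{\otimes m}$.

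A *protocol on $\mathcal B$* has one player per block, who sees the edges in that block. In each of $L$ rounds the players simultaneously publish messages. These may depend on their inputs, a public seed and all earlier rounds. The protocol is *short* if a player whose block touches $n'$ vertices publishes at most $n'b$ bits per round. Every network can be run as a short protocol on every partition, because the players can publish partial aggregates.

Fix $\gamma\in(0,1/30)$ and put $k=\lceil n^\gamma\rceil$. Divide the vertices into nearly equal groups $V_c$, $c\in\mathbb Z_k$. For $a\in\mathbb Z_k$, let $E_a$ contain the pairs whose group indices sum to $a$. Let $\mathcal B_1$ cut every graph into these $k$ blocks. We write $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and assume $m\le n$ in this section.

**Theorem 2 (The first split).** *For large $n$ and every short protocol on $\mathcal B_1$, the laws of the transcript under $Q_{\mathcal B_0}$ and $Q_{\mathcal B_1}$ satisfy $d_H^2\le mk^{30}t_+^{2L}/n$.*

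A *rectangle* is a block $I\times I'$ with disjoint sides. A *clique* with side $I$ consists of all pairs within $I$.

**Proposition 1 (Later splits).** *Let $1\le n'\le2n/k$. Suppose $\mathcal B$ divides each graph into $O((n/n')^2)$ rectangles and $O(n/n')$ cliques, all with sides of size at most $n'$. Obtain $\mathcal B'$ by cutting some rectangles in two along one side, and some cliques into two cliques and a rectangle. For every short protocol on $\mathcal B'$, the laws of the transcript under $Q_{\mathcal B}$ and $Q_{\mathcal B'}$ satisfy $d_H^2\le m\,n^{o(1)-1}$.*

**Proof idea.** We measure public knowledge by a cavity field $h\in\mathbb R^n$, which records how the probability of the transcript changes when one label is flipped. A round multiplies $\|h\|^2$ by at most $t+o(1)$ in $L^2$, up to a small additive term. Next, we let the players publish extra bits, after which the conditional law of each input satisfies a Poincaré inequality. The cost of a message is then bounded by the squared gradient of a log-likelihood ratio, which is about $(1+\|h\|^4)/n$. A block with sides $n'$ has $\|h\|^2$ of order $n'/n$, and cutting a rectangle along only one side gains another factor $n'/n$. These two factors pay for the number of blocks.

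## 5 Related work

Worst-case limitations of message passing are known for counting substructures (Chen et al., 2020) and in terms of depth and width (Loukas, 2020). Magner et al. (2020) study which graphons can be separated by noisy graph convolutional embeddings. Baranwal (2026) studies the value of depth on sparse graphs.

The closest lower bounds concern Gaussian matrices with linear access. Simchowitz et al. (2017, 2018) show that order $\log n$ matrix–vector products are needed to detect or find a spike. Kacham and Woodruff (2023) bound the number of rounds of linear measurements needed for recovery. Celentano et al. (2020) bound the estimation error of first-order methods with a fixed number of iterations. Garg et al. (2026) prove streaming lower bounds for other planted structures. Our setting has binary edges and nonlinear aggregates, and it requires the exact exponent of a vanishing advantage.

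Several ideas in the proof have earlier sources. Adding messages to regularize a protocol follows Girish et al. (2023), and our greedy partition resembles that of Göös et al. (2017). Lemma A.4 adapts the concentration argument of Chatterjee (2007). Lemma A.6 is in the spirit of lower bounds for gap Hamming distance and correlation estimation (Chakrabarti and Regev, 2012; Hadar et al., 2019).

## 6 Discussion and limitations

For small $t$, Dan (2026) found that losing the vertex correspondence costs a factor of order $t^{-2}$. Restricting the test to message passing costs a further factor $n^{1+o(1)}$. At a fixed signal-to-noise ratio, such metrics therefore become weaker as the graphs grow. This supports that paper's advice to include cycle statistics in evaluation.

**Limitations.** We treat two blocks, fixed $p$ and fixed $t$. The results determine exponents only, and they do not give the dependence on polynomially large widths or depths. The upper bound uses two layers and random features, so networks lacking either may need more graphs. The lower bound needs an aggregator that can be computed in parts and merged. It does not cover an arbitrary function of a whole neighbourhood.

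## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I. arXiv:2106.04105, 2021.
- H. Avron. Counting triangles in large graphs using randomized matrix trace estimation. KDD-LDMTA, 2010.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. SIAM J. Comput., 1980.
- A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
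- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J. Comput., 2012.
- S. Chatterjee. Stein's method for concentration inequalities. Probab. Theory Related Fields, 2007.
- Z. Chen, L. Chen, S. Villar, J. Bruna. Can graph neural networks count substructures? NeurIPS, 2020.
- S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.
- L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math., 2012.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
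- U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Comm. Statist. Simulation Comput., 1989.
- T. S. Jayram. Hellinger strikes back. RANDOM, 2009.
- P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. Comm. Pure Appl. Math., 2013.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- A. Magner, M. Baranwal, A. Hero. The power of graph convolutional networks to distinguish random graph models. ISIT, 2020.
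- M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity. arXiv:1704.04548, 2017.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- R. Thompson, B. Knyazev, E. Ghalebi, J. Kim, G. Taylor. On evaluation metrics for graph generative models. ICLR, 2022.

## Appendix A. Proofs

**Conventions.** All estimates are uniform over protocols, players and seeds. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $\circ$ for the entrywise product and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The vector $\sigma^i$ is $\sigma$ with coordinate $i$ flipped. For a function $F$ on a discrete cube, $\nabla F$ lists its changes under single flips. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$, and an event is *overwhelming* if its complement has negligible probability.

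We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $\|\xi/\zeta\|_{L^u}\le n^{o(1)}$ for every fixed $u$. Here $\zeta>0$ may be random. This relation is preserved by products, by sums and maxima of polynomially many terms, and by conditional expectations for which $\zeta$ is measurable. It implies that $|\xi|\le n^\varepsilon\zeta$ is overwhelming for each $\varepsilon>0$. If $1\le\zeta\prec n^C$, it also implies $\|\xi\|_{L^u}\le n^{o(1)}\|\zeta\|_{L^u}$.

**Lifts.** An edge has *strength* $\kappa$ if its probability is $p+\kappa\delta\sigma_i\sigma_j$. Edges $A$ of strength $\kappa$ can be generated from edges $Y$ of strength $\kappa/\theta$: keep each entry with probability $\theta$, and otherwise replace it by a fresh $\mathrm{Bern}(p)$ variable. We call $Y$ the *$\theta$-lift* of $A$.

Given a set of edges, the labels have the Ising law
$$\pi_J(\sigma)\propto e^{\sigma^\top J\sigma/2},\qquad J_e=\operatorname{artanh}\big(\kappa\delta(A_e-p)/q\big),$$
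with $J_e=0$ on unobserved pairs. If the strengths are $n^{o(1)}$ and the observed pairs have maximum degree $d$, the matrix Hoeffding inequality gives
$$\|J\|\prec\sqrt{d/n} \tag{2}$$
under both the planted and the null law.

**Cells.** We reveal the messages of a round one at a time, in *turns*. Players may have private randomness, which counts as part of their input. The inputs that produce a transcript $\Pi$ form a product set $\prod_aR_a$, and we call $R_a$ the *cell* of player $a$. Given the labels and $\Pi$, the inputs are independent, each conditioned on its cell. A player has *budget* $s\ge1$ if at most $e^s$ transcripts are possible once the seed and the other inputs are fixed.

### A.1 Preliminaries

**Lemma A.1 (Quoted inequalities).**

*(a) (Foster et al., 2021; see also Jayram, 2009.) For two laws $P,Q$ of a sequence of length $N$, $d_H^2(P,Q)$ is at most $C\log(2N)$ times the $P$-expectation of the sum of the $N$ squared Hellinger distances between the conditional laws of the next term.*

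*(b) (Anari et al., 2021.) If $\|J\|\le1/4$, then every $F$ satisfies $\operatorname{Ent}_{\pi_J}(e^F)\le C\,\mathbb E_{\pi_J}[\|\nabla F\|^2e^F]$.*

*(c) (Bobkov and Götze, 1999.) Inequality (b) implies $\mathbb E_{\pi_J}e^{F-\mathbb EF}\le\mathbb E_{\pi_J}e^{C'\|\nabla F\|^2}$.*

Part (b) follows from their modified log-Sobolev inequality for Glauber dynamics, applied to $J+I/4$. Indeed, the one-site covariance of $e^F$ and $F$ is at most the one-site mean of $(\nabla_iF)^2e^F$.

**Lemma A.2 (Perturbing an Ising law).** *Let $\pi=\pi_J$ with $\|J\|\le1/4$. Let $\rho\propto g\pi$ with $g>0$, and put*
$$K=\mathbb E_\rho\|\nabla\log g\|^2,\qquad \Omega=\mathbb E_\rho\sigma\sigma^\top-\mathbb E_\pi\sigma\sigma^\top.$$

*(a) For every matrix $G$, the variables $\|G\sigma\|$ and $\|G\tanh(J\sigma)\|$ have $\psi_2$ norms under $\pi$ at most $C\|G\|_F$ and $C\|J\|\|G\|_F$.*

*(b) $\|\Omega\|_F\le C(\sqrt K+K)$.*

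*(c) If $I,I'$ are disjoint and $g$ does not depend on $\sigma_{I'}$, then $\|\Omega_{I'\times I}\|_F\le C\|J\|(\sqrt K+K)$.*

*Proof.* (a) Taylor's formula and $\|J\circ J\|\le\|J\|^2$ give
$$\|\nabla\langle x,\tanh(J\sigma)\rangle\|\le C\|J\|\|x\|. \tag{3}$$
Both $\langle x,\sigma\rangle$ and $\langle x,\tanh(J\sigma)\rangle$ are odd, hence centred. Lemma A.1(c) proves the claim when $G$ has one row. Summing the squares over rows proves it in general.

(b) Suppose $\|\nabla F\|$ has $\psi_2$ norm at most $\omega$. Lemma A.1(c) gives $\log\mathbb E_\pi e^{x(F-\mathbb EF)}\le Cx^2\omega^2$ for $|x|\omega\le c$. Lemma A.1(b) gives $\mathrm{KL}(\rho\|\pi)\le CK$. By the entropy inequality,
$$|\mathbb E_\rho F-\mathbb E_\pi F|\le C\omega(\sqrt K+K). \tag{4}$$
Apply this to $F=\sigma^\top G\sigma$, where $G$ is symmetric with zero diagonal and $\|G\|_F=1$. Then $\|\nabla F\|=4\|G\sigma\|$, so (a) allows $\omega=C$.

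(c) Let $G$ be supported on $I'\times I$, with $\|G\|_F=1$. For $i\in I'$, the mean of $\sigma_i$ given the other labels is $\tanh(J\sigma)_i$ under both measures. So under each measure, $\sigma^\top G\sigma$ has the same mean as $F=\langle\tanh(J\sigma),G\sigma\rangle$. The discrete product rule and (3) give
$$\|\nabla F\|\le C\big(\|J\|\|G\sigma\|+\|G^\top\tanh(J\sigma)\|+\|J\|\big).$$
By (a), inequality (4) holds with $\omega=C\|J\|$. ∎

### A.2 Growth of the cavity field

Consider a family of players who share one label vector $\sigma$. Their blocks have maximum degree at most $2n/k$ and bounded strengths. Inputs outside the family are independent of it, so we include them in the seed, and we include the seed in $\Pi$. Write $\mathbb E_\Pi=\mathbb E[\,\cdot\mid\sigma,\Pi]$ and define
$$r_{a,i}=\frac{\mathbb P_{\sigma^i}(R_a)}{\mathbb P_\sigma(R_a)},\qquad \mu_{a,i}=\frac{\sigma_i}2(1-r_{a,i}),\qquad h_i=\frac{\sigma_i}2\Big(1-\prod_ar_{a,i}\Big).$$
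Define $h_{-a}$ like $h$, omitting player $a$ from the product. Then
$$h=h_{-a}+(1-2\sigma\circ h_{-a})\circ\mu_a. \tag{5}$$

Let $\Lambda_i=e^{-2\sigma_i(J\sigma)_i}$ be the likelihood ratio of $\sigma^i$ to $\sigma$, computed from all edges of the family. Then $\prod_ar_{a,i}=\mathbb E_\Pi\Lambda_i$. Given $\sigma$, the variable $\log\Lambda_i$ is a sum of at most $n$ independent terms of size $O(n^{-1/2})$ and mean $O(1/n)$. Hence $\Lambda_i^{\pm1}\prec1$. The same reasoning applies to any fixed subfamily, so the product of $r_{a,i}$ over that subfamily and its inverse are both $\prec1$. In particular, by telescoping,
$$|h_i|+|h_{-a,i}|\prec1,\qquad |h_{-a,i}|\prec\sum_{a'\ne a}|\mu_{a',i}|. \tag{6}$$

For an edge of strength one, put $p_e=\mathbb E[A_e\mid\sigma]$ and $Z_e=\delta(A_e-p_e)/(p_e(1-p_e))$. Let $Z_a$ be the restriction of the symmetric matrix $Z$ to the block of player $a$.

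**Lemma A.3 (Integration by parts).** *Let player $a$ have budget $s$, and let $Y$ be the $\frac12$-lift of its edges. There is a symmetric matrix $\Delta$, determined by $(Y,\Pi)$, such that*
$$\|\Delta\|\prec k^{-1/2},\qquad \|\Delta\|_F^2\prec s/n,\qquad \mu_a=\mathbb E_\Pi[\bar\Lambda\circ(\Delta\sigma)],$$
*where $\max_i|\bar\Lambda_i-1|\prec k^{-1/2}$. If the player has strength one, then $\mathbb E_\Pi\Delta=\mathbb E_\Pi Z_a$.*

*Proof.* Let $\kappa$ be the strength, and let $f(y)$ be the probability that the input lies in $R_a$ given $Y=y$. Put $D_ef=f|_{y_e=1}-f|_{y_e=0}$, and define $\Delta_e=2\kappa\delta D_ef(Y)/f(Y)$ on the block. Then $\Delta=2\kappa\delta\,\mathbb E[N\mid Y,R_a]$, where
$$N_e=\frac{\mathbb P(A_e\mid Y_e=1)-\mathbb P(A_e\mid Y_e=0)}{\mathbb P(A_e\mid Y_e)}.$$

Fix $\sigma$, $Y$, the seed and the other inputs. The $N_e$ are then independent, centred and bounded. The cell $R_a$ is the part containing the input in a fixed partition with at most $e^s$ parts. The matrix Hoeffding and Jensen inequalities give the bound on $\|\Delta\|$. The scalar Hoeffding inequality gives $\|\mathbb E[N\mid Y,R_a]\|_F^2\le C\log(1/f(Y))$. Since $\mathbb P(f(Y)\le e^{-s-x})\le e^{-x}$, the Frobenius bound follows.

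Conditioning on $\Pi$ reweights the law of $Y$ given $\sigma$ by $f/\mathbb P_\sigma(R_a)$. The number $\mathbb P_\sigma(R_a)=\mathbb Ef(Y)$ is multilinear in the edge probabilities of $Y$, with partial derivatives $\mathbb ED_ef$. Flipping $\sigma_i$ moves the probability of the edge $ij$ by $-4\kappa\delta\sigma_i\sigma_j$. Integrating along this segment gives the formula for $\mu_{a,i}$, where $\bar\Lambda_i$ is the likelihood ratio to the starting point, averaged along the segment. Only $2n/k$ edges are involved, so $\bar\Lambda_i-1\prec k^{-1/2}$.

For $\kappa=1$, both $\mathbb E_\Pi\Delta_e$ and $\mathbb E_\Pi Z_e$ equal $\delta\,\partial\log\mathbb P_\sigma(R_a)/\partial p_e$. ∎

**Lemma A.4 (Public directions).** *If the matrix $W$ has polynomially many rows and is determined by $\Pi$, then $\|W(\sigma-h)\|\prec\|W\|_F$.*

*Proof.* It suffices to treat one unit row $x$. Put $F=\sum_ix_i\sigma_i(1+\Lambda_i)$. Then $\langle x,\sigma-h\rangle=\mathbb E_\Pi F/2$, so we need $F\prec1$.

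Regard $F$ as a function of $\sigma$ with the inputs fixed, so that $x$ is fixed too. For any function $\Phi$ of the labels and inputs, the substitution $\sigma\mapsto\sigma^i$ gives
$$\mathbb E[\sigma_i(1+\Lambda_i)\Phi(\sigma)]=\mathbb E[\sigma_i(\Phi(\sigma)-\Phi(\sigma^i))].$$
Take $\Phi=x_iF^{2u-1}$ and sum over $i$. This gives
$$\mathbb EF^{2u}\le C_u\,\mathbb E\big[\|\nabla F\|(F^{2u-2}+\|\nabla F\|^{2u-2})\big].$$
By Hölder's inequality it remains to show that $\|\nabla F\|\prec1$.

For $j\neq i$ we have $\Lambda_j(\sigma^i)=\Lambda_je^{4J_{ij}\sigma_i\sigma_j}$. Therefore
$$|\nabla_iF|\le|x_i|(2+\Lambda_i+\Lambda_i^{-1})+4|(J(x\circ\Lambda))_i|+\frac Cn\sum_j|x_j|\Lambda_j.$$
Now use (2) and $\Lambda_i^{\pm1}\prec1$. ∎

**Lemma A.5 (Directions known to one player).** *Let $1\le D\le n^C$ be an integer, and let player $a$ have budget $\prec nD$. Let the $n\times n$ matrix $G$ be determined by $\Pi$ and that player's input, with $\|G\|\prec1$ and $\|G\|_F^2\prec D$. Then*
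$$\|G(\sigma-h_{-a})\|^2\prec D+\|h_{-a}\|^2/k.$$

*Proof.* We prove the bound with an extra term $nk^{-j}$, by induction on $j$ and for all bounded strengths. A fixed $j>1/\gamma$ then gives the lemma. The case $j=0$ follows from (6).

For the induction step, add to the seed a $D\times n$ matrix $\Gamma$ with independent $N(0,1/D)$ entries. The standard Gaussian norm bound gives $\|\Gamma G\|\prec\|G\|+\|G\|_F/\sqrt D\prec1$. Let the player publish $W$, obtained from $\Gamma G$ by truncating the entries to $[-n,n]$ and rounding them to multiples of $1/(nD)$. Then $\|W-\Gamma G\|\prec n^{-1/2}$ and $\|W\|_F^2\prec D$. The budget is still $\prec nD$, and $h_{-a}$ is unchanged.

Use primes for the extended protocol. Lemma A.4, (5) and (6) give
$$\|\Gamma G(\sigma-h_{-a})\|^2\prec D+\|\mu_a'\|^2. \tag{7}$$
Let $\Delta'$ be the matrix of Lemma A.3. View the lift as the player's input, with the resampling as private randomness. The induction hypothesis applies to $\sqrt k\,\Delta'$, with $kD$ in place of $D$. Since also $\|\Delta'h_{-a}\|^2\prec\|h_{-a}\|^2/k$, we obtain
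$$\|\Delta'\sigma\|^2\prec D+\|h_{-a}\|^2/k+nk^{-j-1}.$$
By Lemma A.3, $\|\mu_a'\|^2$ obeys the same bound. Insert it in (7) and average over $\Gamma$, which is independent of $G$, $\sigma$ and $h_{-a}$. ∎

From now on the players have strength one. Put $\nu_a=\mathbb E_\Pi Z_a\sigma$.

**Lemma A.6 (Different players are nearly orthogonal).** *Let $\Xi_a=\mathbb E_\Pi(\|\Delta\sigma\|^2+\|\Delta\|_F^2)$, with $\Delta$ from Lemma A.3 for player $a$. For $a\ne a'$,*
$$\mathbb E\langle\nu_a,\nu_{a'}\rangle^2\le C\,\mathbb E(\Xi_a+\Xi_{a'}).$$
*This also holds when the transcript is stopped by a rule that depends on $\sigma$.*

*Proof.* For the lift $Y$, put $\tilde Z_e=2\delta(Y_e-\tilde p_e)/(\tilde p_e(1-\tilde p_e))$, where $\tilde p_e=\mathbb E[Y_e\mid\sigma]$. Let $\xi=\tilde Z\sigma$, $\zeta=\Delta\sigma$ and $\Sigma=\operatorname{Cov}(\xi\mid\sigma)$. Then $\|\Sigma\|=O(1/k)$, so $\|\Sigma\|\le1$.

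Given $\sigma$, every function $\Phi(Y)$ satisfies $\mathbb E[\tilde Z_e\Phi]=2\delta\,\mathbb ED_e\Phi$. Hence $\mathbb E_\Pi\tilde Z=\mathbb E_\Pi\Delta$, and both $\xi$ and $\zeta$ have conditional mean $\nu_a$. The same identity gives $\mathbb E_\Pi\tilde Z_e\tilde Z_{e'}=\mathbb E_\Pi\Delta_e\tilde Z_{e'}$ for $e\ne e'$. For equal edges, $\mathbb E_\Pi\Delta_e\tilde Z_e=0$ and $\tilde Z_e^2=\operatorname{Var}(\tilde Z_e\mid\sigma)+c_e\tilde Z_e$ with $c_e=O(n^{-1/2})$. Therefore
$$U:=\operatorname{Cov}_\Pi(\xi)-\Sigma=\operatorname{Cov}_\Pi(\zeta,\xi)+U_0,\qquad \|U_0\|_F\le C\|\mathbb E_\Pi\Delta\|_F.$$

If $x$ is a unit eigenvector of $U$ with eigenvalue $\lambda$, then $\lambda\ge-1$ and $\operatorname{Var}_\Pi\langle x,\xi\rangle\le1+\lambda_+$. Cauchy–Schwarz gives
$$|\lambda|\le\big((1+\lambda_+)\mathbb E_\Pi\langle x,\zeta\rangle^2\big)^{1/2}+|x^\top U_0x|.$$
Summing over an eigenbasis yields $\sum\lambda^2/(1+\lambda_+)\le C\Xi_a$.

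Let $B_a$ be the part of $U$ with eigenvalues at most one. Then $\mathbb E_\Pi\xi\xi^\top-\Sigma=B_a+S_a$, where
$$\|B_a\|\le1,\qquad \|B_a\|_F^2\le C\Xi_a,\qquad S_a\succeq\nu_a\nu_a^\top,\qquad\operatorname{tr}S_a\le C\Xi_a.$$
It follows that
$$\langle B_a+S_a,\ B_{a'}+S_{a'}\rangle\ge\langle\nu_a,\nu_{a'}\rangle^2-C(\Xi_a+\Xi_{a'}).$$
The two lifts are independent given $(\sigma,\Pi)$, so the left side has the same mean as the inner product of the two matrices $\xi\xi^\top-\Sigma$. These are independent and centred given $\sigma$, so that mean is zero. Stopping preserves the conditional independence. ∎

**Lemma A.7 (Growth by a factor $t$ per round).** *Suppose the players hold the blocks $E_a$, $a\in\mathbb Z_k$, and have budgets $\prec n$. At every turn of an $L$-round protocol, $\mathbb E\|h_{-a}\|^4\le k^{27}t_+^{2L}$ for large $n$.*

*Proof.* A superscript $\ell$ refers to the end of round $\ell$. Put $M_\ell=1+\|h^\ell\|^2$.

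*One player.* Fix $\ell$, write $M=M_{\ell-1}$, and let $j\in\{\ell-1,\ell\}$. Consider the transcript made of the first $\ell-1$ rounds and, if $j=\ell$, the next message of player $a$. Lemma A.5 with $G=\sqrt k\Delta$ and $D=k$ gives
$$\|\Delta(\sigma-h_{-a}^{\ell-1})\|^2\prec1+\|h_{-a}^{\ell-1}\|^2/k^2.$$
For $j=\ell-1$, Lemma A.3 and (5) then show that $\|h^{\ell-1}-h_{-a}^{\ell-1}\|^2\prec1+\|h_{-a}^{\ell-1}\|^2/k$. Since $k$ is a power of $n$, the last term can be absorbed, and $\|h_{-a}^{\ell-1}\|^2\prec M$. Thus, for both values of $j$,
$$\|\Delta\sigma\|^2\prec1+M/k,\qquad\|\Delta(\sigma-h^{\ell-1})\|^2\prec1+M/k^2. \tag{8}$$
Let $\bar Z^j$ be the mean of $Z$ given $\sigma$ and $j$ rounds. Its restriction to $E_a$ depends only on $\sigma$ and the cell of player $a$. By Lemma A.3,
$$\|\mu_a^j-\bar Z_a^jh^{\ell-1}\|^2+\|\nu_a^j-\bar Z_a^jh^{\ell-1}\|^2\prec1+M/k^2. \tag{9}$$

*Summing over players.* For a vertex set $S$ and a vector $x$, the definition of $E_a$ gives
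$$\sum_a\|(\bar Z_a^jx)_S\|^2=\sum_c\|\bar Z^j_{S\times V_c}x_{V_c}\|^2.$$
We have the two estimates
$$\max_c\|Z_{[n]\times V_c}\|^2\le t+O_\prec(k^{-1/2}),\qquad \max_{c,S}\frac{\|Z_{S\times V_c}\|^2}{1/k+|S|/n}\prec1. \tag{10}$$
For the first, the rows outside $V_c$ are independent given $\sigma$. They have squared norm $O(1/k)$ and independent centred entries of variance $(1+O(n^{-1/2}))t/n$, so the matrix Bernstein inequality applies to their Gram matrix. The rows inside $V_c$ contribute $O_\prec(1/k)$. For the second, apply Hoeffding's inequality on nets of the two unit spheres, with a union bound over the at most $n^{|S|}$ sets of each size.

By convexity, (10) also holds for $\bar Z^j$. With (9), this gives
$$\sum_a\|\nu_a^j\|^2\le tM+O_\prec(k^{-1/2}M+k^2). \tag{11}$$

*The nonlinear part.* Given $\sigma$, the process $w=h-\sum_a\nu_a$ is a martingale over turns, starting at zero. By (5), its increment at the turn of player $a$ is
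$$-2\sigma\circ h_{-a}\circ(\mu_a^\ell-\mu_a^{\ell-1})+(\mu_a^\ell-\nu_a^\ell)-(\mu_a^{\ell-1}-\nu_a^{\ell-1}).$$
By (6) and (8), throughout round $\ell$,
$$\|h_{-a}\|^2\prec k^2M. \tag{12}$$
Let $S$ contain the vertices $i$ for which $|h_{-a,i}|>k^{-1/2}$ at the turn of some player $a$ in this round. Then $|S|\prec k^4M$. Use (8) outside $S$, and use (6), (9) and (10) on $S$. On the event $M\le n/k^5$, the squared increments of $w$ in round $\ell$ then sum to $O_\prec(k+M/k)$.

*The recursion.* Let $T$ be the first round with $M_T>n/k^5$, and put $\mathsf M_\ell=\|M_{\ell\wedge T}\|_{L^2}$. This sequence is nondecreasing, because $h$ is a martingale. Burkholder's inequality and $L=n^{o(1)}$ give
$$\big\|\,\|w^{\ell\wedge T}\|^2\big\|_{L^2}\le n^{o(1)}(k+\mathsf M_{\ell-1}/k).$$

Estimates (8) and (11) hold at time $\ell\wedge T$ with $M=M_{(\ell-1)\wedge T}$. On $\{T\ge\ell\}$ this is the case $j=\ell$. On $\{T<\ell\}$ it is the case $j=T$ of round $T+1$. Lemma A.6 therefore gives
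$$\Big\|\sum_{a\ne a'}\langle\nu_a^{\ell\wedge T},\nu_{a'}^{\ell\wedge T}\rangle\Big\|_{L^2}\le n^{o(1)}k^2\sqrt{\mathsf M_{\ell-1}}.$$
Combining these bounds with (11), we obtain for large $n$
$$\mathsf M_\ell\le(t+k^{-1/3})\mathsf M_{\ell-1}+k^5.$$
Since $\mathsf M_0=1$ and $Lk^{-1/3}\to0$, it follows that $\mathsf M_L\le k^6t_+^L$.

Finally, $\mathbb P(T\le L)\le k^{10}\mathsf M_L^2/n^2$, and $M_\ell\prec n$ by (6). Hence $\mathbb EM_\ell^2\le n^{o(1)}k^{22}t_+^{2L}$ for all $\ell\le L$. Apply (12). ∎

### A.3 The cost of one split

In this subsection $\theta=1/(4L)$, and $Y$ denotes the $\theta$-lift of a player's edges $A$. We also write $P_0$ for the joint law of $(Y,A)$ at strength zero. A nonempty set $R$ of values of $A$ is *clean* if it minimizes
$$\Psi(R)=\log\frac1{P_0(R)}-2\,\mathrm{KL}\big(P_0(Y\in\cdot\mid A\in R)\,\big\|\,P_0(Y\in\cdot)\big)$$
among its nonempty subsets. Under $P_0$, the lift arises from $A$ by the same rule of keeping or resampling. Shearer's inequality for relative entropy therefore bounds the divergence by $\theta\log(1/P_0(R))$, and
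$$(1-2\theta)\log\frac1{P_0(R)}\le\Psi(R)\le\log\frac1{P_0(R)}. \tag{13}$$
In particular, the whole space is clean.

**Lemma A.8 (Clean cells).** *If $R$ is clean and $P_R=P_0(\cdot\mid A\in R)$, then $\operatorname{Var}_{P_R}F(Y)\le C\,\mathbb E_{P_R}\|\nabla F(Y)\|^2$ for every $F$.*

*Proof.* Work under $P_R$. Let $S\subset R$ have probability $x\in(0,1/2]$, and let $\mathsf h$ be the binary entropy. The weighted average of $\Psi(S)$ and $\Psi(R\setminus S)$ equals $\Psi(R)+\mathsf h(x)-2I(\mathbf 1_S;Y)$. Minimality shows that the conditional entropy of $\mathbf 1_S$ given $Y$ is at least $\mathsf h(x)/2$.

Put $\varphi=P_R(S\mid Y)$. By concavity, $\mathsf h(\mathbb E\min(\varphi,1-\varphi))\ge\mathsf h(x)/2$. Since $y\log(1/y)\le\mathsf h(y)\le2y\log(1/y)$ on $(0,1/2]$, this forces $\mathbb E\min(\varphi,1-\varphi)\ge x/32$. Hence $\mathbb E\varphi(1-\varphi)\ge x/64$.

The reversible chain $A\to Y\to A'$ on $R$ thus has conductance at least $1/64$. By Cheeger's inequality, its second eigenvalue is at most $1-c$. That eigenvalue is the squared maximal correlation of $A$ and $Y$, so $c\operatorname{Var}F(Y)\le\mathbb E\operatorname{Var}(F(Y)\mid A)$. Given $A$, the coordinates of $Y$ are independent. The Efron–Stein inequality finishes the proof. ∎

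Let $\mathcal B'$ refine $\mathcal B$ as in Theorem 2 or Proposition 1. Players of $\mathcal B'$ are *siblings* if they lie in the same block of $\mathcal B$. Just before a turn of player $a$, let $\pi$ be the Ising law determined by its lift $Y$, and put
$$g(\sigma)=\prod_{\text{siblings }a'\ne a}\mathbb P_\sigma(R_{a'}).$$
Under $Q_{\mathcal B}$, the law of the labels given $(Y,\Pi)$ is $\rho\propto g\pi$. Let $\Omega_a$ be the matrix $\Omega$ of Lemma A.2, restricted to the player's block.

**Lemma A.9 (Cost of a split).** *For every short protocol on $\mathcal B'$ there is a modified $L$-round protocol in which a player touching $n'$ vertices has budget $\prec n'$, and for which the original transcript laws satisfy*
$$d_H^2\le n^{o(1)-1}\sum_{\text{turns of the modified protocol}}\mathbb E_{Q_{\mathcal B}}\|\Omega_a\|_F^2+n^{-2}.$$

*Proof.* Fix the seed.

*Keeping the cells clean.* For a player touching $n'$ vertices, put $s=(b+t)n'+\log^2n$. Define $x_0=0$ and $x_{\ell+1}=(x_\ell+2s)/(1-2\theta)$, so that $x_L\le4Ls$.

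In round $\ell+1$, the original message divides the player's cell into at most $e^s$ sets. From each set, repeatedly remove a subset that minimizes $\Psi$, until what remains has null probability below $e^{-x_\ell-2s}$. Every removed piece is clean. By (13), it has null probability at least $e^{-x_{\ell+1}}$. The player publishes the original message and the piece containing its input. If the input lies in a leftover set, the player says so and the protocol halts after this round.

With the other inputs fixed, the cells of distinct transcripts are disjoint. At most $e^{x_\ell}$ cells are therefore active after round $\ell$, and the next leftovers have total null probability at most $e^{-s}$. There are at most $(L+1)e^{x_L}$ transcripts, which gives the budget. Given the labels, the density of the player's edges has null second moment at most $e^{tn'}$. By Cauchy–Schwarz, the player causes a halt with probability at most $(Le^{tn'-s})^{1/2}$ under either law. Halting is thus negligible, and it suffices to compare the modified transcripts.

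*Bounding the reference density.* Let $\mathcal L_\sigma(Y)$ be the density of the lift given $\sigma$ relative to $P_0$, and let $f_0$ be its average over uniform $\sigma$. Each block lies in at most $k$ vertex-disjoint cliques of size at most $4n/k$. The cycle bound on the second moment (Dan, 2026, proof of Theorem 1(i)) gives
$$\mathbb E_0f_0^2\le\exp\Big(k\sum_{j\ge3}(64L^2t/k)^j\Big)=1+o(1). \tag{14}$$
Flipping $Y_{ij}$ multiplies $\mathcal L_\sigma$ by
$$c_{ij}(1+d_{ij}\sigma_i\sigma_j),\qquad c_{ij}=1+O(L^2/n),\quad d_{ij}=O(L/\sqrt n), \tag{15}$$
where the coefficients do not depend on $\sigma$.

Off the diagonal, $\mathbb E_\pi\sigma\sigma^\top$ agrees with $\mathbb E_\pi\tanh(J\sigma)\sigma^\top$. On the overwhelming event $\|J\|\le1/4$, Lemma A.2(a) bounds the norm of the latter matrix by $C\|J\|$. So (2) and (15) give $\|\nabla\log f_0\|^2\prec1/k$ under $P_0$. Product measures satisfy the moment inequality $\|F-\mathbb EF\|_{L^u}\le C_u\big\|\|\nabla F\|\big\|_{L^u}$ for $u\ge2$ (Boucheron et al., 2013, Chapter 15). Hence $\log f_0$ is within $O_\prec(k^{-1/2})$ of its mean, which is $o(1)$ by (14).

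Thus $f_0\in[2/3,3/2]$ is overwhelming under $P_0$, and by (14) also under the planted law. Let $\tilde f_0$ be $f_0$ clipped to $[1/2,2]$. Replace $Q_{\mathcal B'}$ by the law $\tilde Q$ in which the lifts are independent with densities proportional to $\tilde f_0$. The change in total variation is negligible.

*One turn.* Let $R$ be the player's cell before the turn. Given the transcript, the density of $(Y,A)$ relative to $P_R$ is proportional to $f_1=\sum_\sigma g(\sigma)\mathcal L_\sigma$ under $Q_{\mathcal B}$, and to $\tilde f_0$ under $\tilde Q$. Call these two laws $P'$ and $Q'$, and put $F=(dP'/dQ')^{1/2}$. The density of $Q'$ relative to $P_R$ lies in $[1/4,4]$. Writing $Y^e$ for $Y$ with entry $e$ flipped, Lemma A.8 gives
$$d_H^2(P',Q')\le2\operatorname{Var}_{Q'}F\le C\,\mathbb E_{P'}\sum_e\Big(\frac{F(Y^e)}{F(Y)}-1\Big)^2.$$
When $f_0(Y)\in[2/3,3/2]$, clipping affects neither $Y$ nor its neighbours. Then (15) gives
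$$\frac{F(Y^{ij})^2}{F(Y)^2}=\frac{1+d_{ij}\mathbb E_\rho\sigma_i\sigma_j}{1+d_{ij}\mathbb E_\pi\sigma_i\sigma_j},$$
so the sum is at most $CL^2\|\Omega_a\|_F^2/n$. In the remaining case the sum is $O(n^2)$, and its expected contribution is negligible.

The next message is a function of $A$ and the transcript, so its squared Hellinger distance is no larger. Apply Lemma A.1(a). ∎

### A.4 Theorem 2, Proposition 1 and Theorem 1(i)

We work with the modified protocol. The siblings in one block of $\mathcal B$ form a family as in Section A.2. The quantity $K$ of Lemma A.2 is
$$K=\mathbb E\big[\|\nabla\log g(\sigma)\|^2\mid Y,\Pi\big].$$
The ratio $g(\sigma^i)/g(\sigma)$ equals $1-2\sigma_ih_{-a,i}$, and its inverse is $\prec1$. Hence $\|\nabla\log g\|\prec\|h_{-a}\|$. By (2), the condition $\|J\|\le1/4$ fails with negligible probability.

**Proof of Theorem 2.** Lemma A.2(b), Jensen's inequality and Lemma A.7 give $\mathbb E\|\Omega_a\|_F^2\le n^{o(1)}k^{27}t_+^{2L}$ at each of the $mkL$ turns. Apply Lemma A.9. ∎

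**Proof of Proposition 1.** Put $\tau=n'/n$. For a sibling $a'$, the matrix of Lemma A.3 satisfies $\|\Delta\|_F^2\prec\tau$. Condition on all edges of the parent block, with those of $a'$ lifted, and on all independent randomness. This fixes $\Delta$, and the labels then have an Ising law with $\|J\|\prec\sqrt\tau$. Lemma A.2(a) gives $\|\Delta\sigma\|^2\prec\tau$, so $\|\mu_{a'}\|^2\prec\tau$. A player has at most two siblings, and (6) yields $K\prec\tau$.

If the parent is a clique, Lemma A.2(b) gives $\|\Omega_a\|_F^2\prec\tau$. If the parent is a rectangle $I\times(I'\cup I'')$ and player $a$ holds $I\times I'$, then $g$ does not depend on $\sigma_{I'}$. Lemma A.2(c) and (2) give $\|\Omega_a\|_F^2\prec\tau^2$. Blocks that are not cut have $\Omega_a=0$.

Each graph has $O(1/\tau)$ cliques and $O(1/\tau^2)$ rectangles. The sum in Lemma A.9 is therefore at most $mLn^{o(1)}$. ∎

**Proof of Theorem 1(i).** The bound is trivial for $m>n$, so assume $m\le n$ and take $\gamma=\varepsilon/32$. The second group has the same law under both hypotheses, and we include it in the seed.

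Each $E_a$ is a union of vertex-disjoint rectangles $V_c\times V_{a-c}$ and cliques. Thus $Q_{\mathcal B_1}$ is also the law in which each of these draws its own labels. Now halve the vertex groups repeatedly. One halving consists of two steps allowed by Proposition 1: first cut one side of every rectangle, and then cut the other side and the cliques. After $O(\log n)$ steps every block is a single pair, and the law is $P_0^{\otimes m}$.

At each step, the aggregates of the network are functions of the transcript of a short protocol on the finer partition. By the triangle inequality, the laws of the seed and aggregates under the two hypotheses satisfy
$$d_H\le\big(mk^{30}t_+^{2L}/n\big)^{1/2}+O(\log n)\big(m\,n^{o(1)-1}\big)^{1/2}.$$
The result follows because $d_{\mathrm{TV}}\le d_H$. ∎

### A.5 Theorem 1(ii) and Corollary 1

Let $H=(A-p(\mathbf 1\mathbf 1^\top-I))/\sqrt{nq}$, and give each graph an independent feature vector $x\sim N(0,I_n)$. One layer, together with a global sum, multiplies a vector by $H$. We use $O(\log n)$ layers. With overwhelming probability $\|H\|\le C$ and $\|x\|\le n$, so all values are polynomially bounded and rounding errors grow at most polynomially. Hence $C\log n$ bits compute the statistics below to within $1/n$.

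*The case $t_+^{2L}\le n^{\varepsilon/2}$.* Use $S=\langle Hx,H^2x\rangle$. Given the graph, $S$ has mean $\operatorname{tr}H^3$ and variance $2\operatorname{tr}H^6$, whose expectation is $O(n)$. By the signed triangle moments in Dan (2026), $\operatorname{tr}H^3$ has variance $O(1)$. Its mean is $0$ under $P_0$ and $t^{3/2}+o(1)$ under $P_\delta$. Since $m/n\to\infty$, the difference of the group averages separates the hypotheses.

*The case $t_+^{2L}>n^{\varepsilon/2}$.* Here $t>1$. We may assume $L=O(\log n)$ by discarding layers once $t^{2L}\ge n^2$, which leaves $m=1$. Let $T_L$ be the Chebyshev polynomial, and put
$$F(\lambda)=T_L(\lambda/2)^2,\qquad S=\|T_L(H/2)x\|^2=\sum_jF(\lambda_j)\chi_j.$$
Here $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $H$, and the $\chi_j$ are independent $\chi_1^2$ variables given the graph. On $|\lambda|\le2+n^{-1/2}$ we have $0\le F\le2$ and $|F'|\le CL^2$.

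We use two results on symmetric matrices with independent centred entries of size $O(n^{-1/2})$, whose off-diagonal variances are of order $1/n$. Both hold with overwhelming probability.

- If the variance matrix is doubly stochastic with a spectral gap, the $j$th eigenvalue is within $n^{o(1)-2/3}\min(j,n+1-j)^{-1/3}$ of the semicircle quantile $\gamma_j$ (Erdős et al., 2012).
- Adding $\sqrt t\,vv^\top$ to a Wigner matrix, for a fixed unit vector $v$ and $t>1$, gives top eigenvalue $\sqrt t+1/\sqrt t+o(1)$ (Knowles and Yin, 2013).

Under $P_\delta$, write $H=W+\sqrt t(\sigma\sigma^\top-I)/n$ with $W$ centred given $\sigma$. The event $|\sum_i\sigma_i|\le\sqrt n\log n$ is overwhelming. On it, the variance matrix of $W$ has row sums $1+O(\log n/n)$ that depend only on $\sigma_i$. Rescaling rows and columns by two factors $1+O(\log n/n)$ makes it doubly stochastic, since the two equations have Jacobian close to $I+\frac12\mathbf 1\mathbf 1^\top$. This moves each eigenvalue by $O(\log n/n)$.

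The first result and rank-one interlacing now show that $\lambda_2,\dots,\lambda_n$ lie in $|\lambda|\le2+n^{-1/2}$ and that
$$\Big|\sum_{j\ge2}F(\lambda_j)-\sum_jF(\gamma_j)\Big|\le n^{o(1)}.$$
The same holds under $P_0$, where $\lambda_1$ also lies in this interval.

Under $P_\delta$, couple $W$ to a null matrix $W_0$ independent of $\sigma$ by using common uniform variables for the edges. The entries of $W-W_0$ have variance $O(n^{-3/2})$, so the matrix Bernstein inequality gives $\|W-W_0\|\prec n^{-1/4}$. Adding a diagonal of norm $o(1)$ makes $W_0$ a Wigner matrix. The second result then gives $F(\lambda_1)\ge t^Ln^{-o(1)}$.

These events hold for all $2m$ graphs with probability tending to one. Apart from the outliers, the difference of the group averages of $S$ has conditional mean at most $n^{o(1)}$ in absolute value. Its conditional standard deviation is $O(\sqrt{n/m})=O(t^Ln^{-\varepsilon/2})$. Under $H_1$, the outliers add at least $t^Ln^{-o(1)}$ times an average of $m$ independent $\chi^2_1$ variables. Since $t^L>n^{\varepsilon/4}$, the test that rejects above $t^Ln^{-\varepsilon/8}$ has both errors tending to zero. ∎

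Corollary 1 follows from the two parts of Theorem 1, since $\varepsilon$ is arbitrary. ∎
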